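# Tight Bounds on the Number of Parallel FIFO Queues for Stand-alone Length Rate Quotient Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

An interleaved Length Rate Quotient (LRQ) shaper spaces the packets of many flows with one FIFO queue. Jiang showed that it has bounded delay for leaky-bucket inputs if the ratios of arrival rate to shaping rate sum to at most one. We determine how far this can be improved by any lossless shaper that keeps each flow in order and sends each packet through one of $k$ parallel FIFO queues. The shaper may choose the queue packet by packet and may know all future arrivals.

If packets can be arbitrarily short, bounded delay is possible exactly when each ratio is at most one and their sum is at most $k$, and an online algorithm attains this. The main results concern short bursts. Let each burst parameter be at most $b\ge2$ minimum-length packets, and let each shaping rate be at least $s\ge1$ times the arrival rate. With rates otherwise unrestricted, no shaper can guarantee bounded delay to more than $kbs/(b-1)+2(k-1)$ flows. A fixed assignment to $k$ ordinary LRQ shapers comes within four flows per queue of this limit. If $s\ge2$ and the flows' smallest length rate quotients lie within a factor $\Lambda$ of each other, the worst-case number of queues needed for $n$ flows is $\Theta(\min\{\lceil n/s\rceil,\ b(1+\log_s\Lambda)\})$.

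**Keywords:** Interleaved Shaping; Length Rate Quotient (LRQ); FIFO Queues; Lower Bounds; Time-Sensitive Networking (TSN); Asynchronous Traffic Shaping

## 1 Introduction

Interleaved shaping enforces a separate traffic constraint on each flow without giving each flow a queue. It was introduced by Specht and Samii [1], together with the LRQ algorithm, and it underlies Asynchronous Traffic Shaping in TSN [2]. Behind a FIFO system whose inputs already met the constraints, an interleaved shaper adds nothing to the worst-case delay, however many flows it serves [1, 3].

Jiang [4] analyzed LRQ as a stand-alone element, where only a leaky-bucket constraint is known for each input flow. If flow $f$ has arrival rate $\rho^f$ and shaping rate $r^f$, the delay is bounded whenever $\sum_f\rho^f/r^f\le1$. Under this condition, shaping every flow at $s$ times its arrival rate lets one queue serve $\lfloor s\rfloor$ flows. The number of queues therefore still grows linearly with the number of flows.

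Later work showed that a single queue is indeed fragile. A token-bucket interleaved shaper can have unbounded delay under nonideal clocks [5], behind packet elimination [6], and behind a non-FIFO system with only three flows [6, 7]. Closest to our question, Thomas and Le Boudec [7] proved that, with four or more identical contracts, none of its service curves has a long-term rate above three times the contract rate.

These results leave open whether several queues, shared dynamically, can do much better. Sometimes they can. Framing and rate-grouping designs [8, 9, 10] sort packets by departure time, and use a number of queues that does not depend on the number of flows. To our knowledge, no lower bound for stand-alone shaping covers such designs.

This paper proves lower bounds for all lossless shapers that use $k$ parallel FIFO queues and keep each flow in order, together with matching upper bounds.

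1. With arbitrarily short packets, the exact condition is $\rho^f\le r^f$ for all $f$ and $\sum_f\rho^f/r^f\le k$. An online algorithm attains it, with a delay bound that no shaper can reduce by a constant factor in general (Theorems 1 and 2).
2. With bursts of at most $b\ge2$ minimum-length packets and an unrestricted range of rates, the number of flows that can be guaranteed per queue is $bs/(b-1)$, up to an additive two. Ordinary LRQ shapers achieve this. Dynamic assignment and knowledge of the future together gain fewer than four flows per queue (Theorem 3 and Corollary 1).
3. With such bursts, $s\ge2$, and time scales within a factor $\Lambda$, the worst-case number of queues for $n$ flows is $\Theta(\min\{\lceil n/s\rceil,b(1+\log_s\Lambda)\})$, with absolute constants (Theorem 4).

In particular, no fixed number of queues and no fixed rate margin suffice for all flow sets, even if each flow only sends a pair of equal packets periodically.

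Section 2 defines the model. Section 3 treats arbitrary packet lengths, and Section 4 treats short bursts and compares the results. Section 5 concludes. The proofs are in the appendices.

## 2 The Shaping Model and Preliminaries

### 2.1 Notation

We follow the notation of [4]. An input is a sequence of packets $p^1,p^2,\dots$ with arrival times $0\le a^1\le a^2\le\cdots$. The sequence also fixes the order of simultaneous arrivals. Packet $p^j$ has length $l^j$, departure time $d^j$ and delay $d^j-a^j$. The $i$-th packet of flow $f$ is $p^{f,i}$, and its parameters are indexed in the same way.

A flow $f$ is specified by a minimum packet length $l^{f,min}>0$, a shaping rate $r^f>0$, and positive parameters $(\sigma^f,\rho^f)$. An input is *admissible* if it respects the minimum lengths and, for all $f$ and $i\le i'$,

$$\sum_{h=i}^{i'}l^{f,h}\le\sigma^f+\rho^f\,(a^{f,i'}-a^{f,i}).\tag{1}$$

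The *load* of $f$ is $u^f=\rho^f/r^f$, and the total load is $U=\sum_fu^f$. The *time scale* of $f$ is its smallest length rate quotient, $\tau^f=l^{f,min}/r^f$.

A *periodic $b$-burst flow* sends $b$ packets of length $\sigma^f/b$ together, once every $P^f=\sigma^f/\rho^f$ time units. The packets of a burst are consecutive in the input. Such a flow satisfies (1), and all our lower bounds use only such flows.

### 2.2 The LRQ Algorithm

If $p^j=p^{f,i}$, the interleaved LRQ shaper releases it at

$$d^j=\max\{a^j,\ d^{j-1},\ d^{f,i-1}+l^{f,i-1}/r^f\},\tag{2}$$

where terms that refer to nonexistent packets are omitted. Our starting point is the following result.

**Proposition 1** ([4, Theorem 2]). *If $U\le1$, the LRQ shaper delays a packet $p^j$ of flow $f$ by at most $\sum_g\sigma^g/r^g-l^j/r^f$.*

### 2.3 Shapers with Several Queues

**Definition 1.** A *$k$-queue schedule* of an input gives each packet one of $k$ queues and a departure time $d^j\ge a^j$, subject to two conditions:

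- (FIFO) If $j<j'$ and the two packets use the same queue, then $d^j\le d^{j'}$.
- (LRQ) $d^{f,i+1}\ge d^{f,i}+l^{f,i}/r^f$ for all $f$ and $i$.

A flow set is *$k$-shapeable* if there is a $D<\infty$ such that every admissible input has a $k$-queue schedule with all delays at most $D$.

A schedule may depend on the whole input, and buffers and control state are unlimited. Lower bounds in this model therefore apply to every rule for choosing queues and departure times. All our upper bounds are achieved online.

## 3 Shaping with Arbitrary Packet Lengths

### 3.1 Pooled LRQ

The proof of Proposition 1 in [4] compares LRQ with a virtual server on which a packet takes time $l/r^f$. Algorithm 1 runs $k$ such servers and releases each packet at its virtual start time.

> **Algorithm 1 (Pooled LRQ).** Queue $i$ has a tag $F_i$, initially $0$, and an owner, initially none. When packet $p^j$ of flow $f$ arrives:
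>
> 1. If $f$ owns a queue, let $i$ be that queue. Otherwise let $i$ be a queue with the smallest tag, and make $f$ its only owner.
> 2. Append $p^j$ to queue $i$, with $d^j=\max\{a^j,F_i\}$.
> 3. Set $F_i=d^j+l^j/r^f$.

The rule combines list scheduling [11] with steering an item to the FIFO whose tail is its predecessor, an idea from processor design [12]. Leontyev and Anderson [13] proved a related full-utilization result for sporadic tasks scheduled from one global FIFO queue. Here each of the $k$ queues must be FIFO on its own.

**Theorem 1** (Delay Bound). *If $u^f\le1$ for all $f$ and $U\le k$, Algorithm 1 produces a $k$-queue schedule in which every packet $p^j$ of flow $f$ satisfies*

$$d^j-a^j\le\frac{1}{k+1-\lceil U\rceil}\sum_g\frac{\sigma^g}{r^g}+\Big(1-\frac1k\Big)\frac{\sigma^f}{r^f}-\frac{l^j}{r^f}.\tag{3}$$

For $k=1$, this is the bound of Proposition 1.

### 3.2 Optimality

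The condition $u^f\le1$ is needed even for a flow with a queue of its own. The next theorem shows that, once short packets are allowed, neither the other condition nor the bound can be improved in general.

**Theorem 2** (Converse).

*(i) If $(1-k/b)U>k$, an input of periodic $b$-burst flows with total load $U$ has no $k$-queue schedule with bounded delay.*

*(ii) For every $k$, $U\in(0,k]$ and $\varepsilon>0$, there are a flow set with total load $U$ and all $u^f\le1$, and an admissible input, with the following property. In every $k$-queue schedule, the supremum of the delays is at least $1-\varepsilon$ times the largest value of the right side of (3).*

Part (i) applies to any parameters $(\sigma^f,\rho^f,r^f)$ with $U>k$, by taking $b$ large. It says nothing when $b\le k$, which is the case we turn to now.

## 4 Shaping Short Bursts

Let $b\ge2$ be an integer, $s\ge1$, and $1\le\Lambda\le\infty$. Consider the sets of at most $n$ flows that satisfy

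$$\sigma^f\le b\,l^{f,min},\qquad r^f\ge s\rho^f,\qquad \max_f\tau^f\le\Lambda\min_f\tau^f.\tag{4}$$

Let $K(n,b,s,\Lambda)$ be the least $k$ for which all of them are $k$-shapeable.

Short bursts can be shaped without blocking any queue. For example, suppose the last packets of two queues depart $\tau^f$ apart. A pair of packets of flow $f$ can then be split between the two queues and leave with those packets. Any number of flows with the same time scale can share this offset. A lower bound must therefore limit how well offsets can be kept, created and reused across time scales.

### 4.1 Unrestricted Time Scales

For the upper bound, we sharpen Proposition 1 by not charging the last packet of a burst.

**Lemma 1** (Fixed Assignment). *If an LRQ shaper serves $m$ flows satisfying (4) and $(b-1)m+1\le bs$, then every delay is at most $(1-1/b)\sum_f\sigma^f/r^f$.*

Our main lower bound shows that the factor $1-1/b$ is essentially all that can be gained.

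**Theorem 3** (Load Limit). *Let $b\ge2$ and $k\ge1$ be integers, let $u^1,\dots,u^n>0$, and put $\hat u^f=(1-1/b)u^f$. Suppose that*

$$\sum_f\hat u^f>k+2(k-1)\max_f\hat u^f.\tag{5}$$

*Then there is an input of $n$ periodic $b$-burst flows, with unit-length packets and loads $u^1,\dots,u^n$, such that in every $k$-queue schedule the largest delay of the packets arriving before time $w$ is $\Omega(w)$.*

*The same holds with $\hat u^f=(1-b_0/b)u^f$, where $1\le b_0<b$, if condition (LRQ) is replaced by the requirement that each flow leave in order and be $(b_0,r^f)$-constrained.*

The second statement covers the token-bucket constraint used in [2]. The proof chooses widely separated periods and adds the flows one at a time, starting with the shortest period. Between two bursts of the new flow, either the queues stay apart or they come back together. Staying apart makes them less efficient for the earlier flows. Separating and coming back together costs as much as holding the burst in one queue.

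Applying Lemma 1 to each of $k$ queues, and Theorem 3 with $u^f=1/s$, gives the following.

**Corollary 1.** *The largest $n$ with $K(n,b,s,\infty)\le k$ satisfies*

$$k\Big\lfloor\frac{bs-1}{b-1}\Big\rfloor\ \le\ n\ \le\ k\,\frac{bs}{b-1}+2(k-1).$$

*The left side is achieved by $k$ ordinary LRQ shapers, and the two sides differ by less than $4k$.*

For example, with $b=2$ and $s=50$, an LRQ shaper serves any 99 flows. No shaper with any number of parallel queues can guarantee 102 flows per queue.

### 4.2 A Bounded Range of Time Scales

The periods in Theorem 3 come from a compactness argument, which gives no bound on their ratios. We now determine the dependence on $\Lambda$. The upper bound uses the known idea of frames of several sizes [8, 9, 10].

**Lemma 2** (Framing). *If $s\ge2$ and $\Lambda<\infty$, any number of flows satisfying (4) can be shaped online with $2b(1+\lfloor\log_s\Lambda\rfloor)$ queues. Each packet of flow $f$ is delayed by less than $\sigma^f/\rho^f$.*

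The lower bound uses an explicit input $I(L,m)$, where $L,m\ge1$ are integers. For each level $\ell=0,\dots,L-1$, divide time into the *cells* $[h2^\ell,(h+1)2^\ell]$, $h=0,1,\dots$. A burst of $b$ unit-length packets arrives at the midpoint of each cell. The bursts of level $\ell$ belong in turn to $m$ flows, each with

$$\sigma^f=b,\qquad\rho^f=\frac{b}{m2^\ell},\qquad r^f=s\rho^f.$$

These $Lm$ flows satisfy (4) with $\Lambda=2^{L-1}$, and their total load is $U=Lm/s$.

**Lemma 3** (Dyadic Input). *Let $\lambda=\min\{L,4+\log_2s\}$. If $I(L,m)$ has a $k$-queue schedule with bounded delay, then*

$$k\ge\frac1{16}\min\Big\{U,\ \frac{bL}{\lambda}\Big\}.$$

**Theorem 4** (Number of Queues). *For all integers $n\ge1$ and $b\ge2$, and all reals $s\ge2$ and $\Lambda\ge1$,*

$$\frac1{96}\min\Big\{\frac ns,\ b(1+\log_s\Lambda)\Big\}\ \le\ K(n,b,s,\Lambda)\ \le\ \min\Big\{\Big\lceil\frac ns\Big\rceil,\ 2b(1+\log_s\Lambda)\Big\}.$$

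Since also $K\ge1$, this determines $K$ up to an absolute constant factor. The better of pooled LRQ and framing is thus optimal up to that factor.

### 4.3 Discussion

Table 1 compares the three settings.

**Table 1: Shapers and matching limits**

| Setting | Shaper | Possible worst-case improvement |
|---|---|---|
| Arbitrarily short packets | Pooled LRQ | None in total load |
| Short bursts, any time scales | LRQ with fixed assignment | Fewer than four flows per queue |
| Short bursts, range $\Lambda$, $s\ge2$ | Pooled LRQ or framing | A constant factor in queues |

Theorems 3 and 4 do not depend on simultaneous arrivals. In their inputs, distinct bursts are a fixed positive time apart. Serializing the bursts on a fast enough link keeps both the packet order and (1), and moves each arrival by a bounded amount.

Passing a packet through several queues does not remove the obstacle. In an acyclic network of $q$ FIFO queues there are at most $2^q$ routes, and packets on the same route keep their order. The network therefore produces a $2^q$-queue schedule, so $q\ge\log_2K$ is necessary. We do not claim that this bound is tight. We also do not determine the dependence on $\Lambda$ as $s\to1$, or treat shapers that may reorder a flow.

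## 5 Conclusion

For stand-alone shaping with parallel FIFO queues, the load condition of [4] is close to the best possible in the worst case. With arbitrarily short packets, $k$ queues support a total load of exactly $k$. With bursts of $b$ packets, the condition can be relaxed by a factor of about $b/(b-1)$, and the ordinary LRQ algorithm already delivers this. Substantially larger gains require a restriction on the flows' time scales. For a rate margin of at least two, Theorem 4 gives the gain from a bounded range up to a constant factor.

## A Proof of Theorem 1

**Validity.** Condition (FIFO) is immediate, and a flow owns at most one queue. Let $p^{f,i+1}$ arrive, and put $E=d^{f,i}+l^{f,i}/r^f$. If $f$ still owns a queue, the tag of that queue is $E$. Otherwise another flow took the queue when its tag $E$ was the smallest, so all tags are now at least $E$. In both cases $d^{f,i+1}\ge E$.

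**Invariants.** Put
$$\beta^f=\sigma^f/r^f,\qquad B=\sum_f\beta^f,\qquad h=\lceil U\rceil-1,\qquad V=\frac{B}{k-h}.$$
At time $t$, let $w_i=\max\{F_i-t,0\}$. Let $y^f$ be a token level that starts at $\beta^f$, refills at rate $u^f$ up to $\beta^f$, and drops by $l^j/r^f$ when a packet $p^j$ of $f$ arrives. By (1), $y^f\ge0$ at all times. We claim that

$$\sum_iw_i+\sum_fy^f\le kV,\tag{6}$$

$$w_i+y^f\le V+(1-1/k)\beta^f\quad\text{whenever $f$ owns queue $i$.}\tag{7}$$

Since $V\ge B/k$, inequality (6) holds initially, and (7) holds whenever $w_i=0$.

Between arrivals, the left side of (7) has slope at most $u^f-1\le0$ while $w_i>0$, so (7) persists. The left side of (6) is continuous, and it can increase only while fewer than $U$, hence at most $h$, of the $w_i$ are positive. These queues have distinct owners. By (7), the left side of (6) is then at most $hV+B=kV$. So (6) persists.

When $p^j$ of flow $f$ joins queue $i$, $w_i$ rises and $y^f$ falls by the same amount. Only a change of owner needs checking. In that case $w_i$ was smallest, so just before the arrival (6) gives $kw_i+y^f\le kV$. Hence $w_i+y^f\le V+(1-1/k)y^f$, which implies (7).

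**Delay.** The delay of $p^j$ is the value of $w_i$ just before it is appended. At that moment $y^f\ge l^j/r^f$, so (7) gives (3). ∎

## B Proof of Theorem 2

Consider a $k$-queue schedule of periodic $b$-burst flows. In each burst, at least $b-k$ packets directly follow a packet of the same burst in their queue. For each such packet $p^j$ of flow $f$, say that $f$ *holds* that queue during $(d^j-l^j/r^f,d^j]$.

By (LRQ), this interval starts no earlier than the departure of the preceding packet in the queue, and no earlier than that of the preceding packet of the flow. So the intervals of one queue are disjoint, and so are those of one flow. Thus at most $k$ flows hold a queue at any time. Each burst of $f$ accounts for holding time at least $(1-k/b)\sigma^f/r^f$, all of it after the burst arrives.

**(i)** Suppose that all delays are at most $D$. Counting the holding time of the bursts that arrive before time $H$ gives $(1-k/b)UH-O(1)\le k(H+D)$. This fails for large $H$.

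**(ii)** Let $h=\lceil U\rceil-1$, and give all flows shaping rate $1$. Take $h$ *heavy* flows with $(\sigma,\rho)=(1/N,1)$ and $N$ *light* flows with $\sigma=\rho=(U-h)/N$. All are periodic $b$-burst flows starting at time $0$. The total load is $U$, and the right side of (3) is at most
$$\frac{U-h+h/N}{k-h}+\frac1N.$$

Suppose that all delays are at most $D$, and consider the bursts arriving before an integer time $H$. Light bursts arrive at integer times. So light flows hold queues only in $W=\bigcup_{t=0}^{H-1}[t,t+D]$, which has measure at most $HD$. Each heavy flow holds no queue for at most $D+kH/b$ time in $[0,H+D]$.

At any time, the number of light flows holding a queue is at most $k-h$ plus the number of heavy flows holding none. Integrating over $W$ gives
$$(1-k/b)(U-h)H\le(k-h)HD+h(D+kH/b).$$
Letting $H\to\infty$ yields $D\ge(U-h-kU/b)/(k-h)$. As $b,N\to\infty$, the upper and lower bounds both tend to $(U-h)/(k-h)>0$. ∎

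## C Proof of Lemma 1

Starting from $p^j$, repeatedly follow a term that attains the maximum in (2), until an arrival time $a^{j_0}$ is reached. Put $T=a^j-a^{j_0}$. Steps through the second term add nothing to $d^j-a^{j_0}$. Each maximal stretch of steps through the third term visits consecutive packets of one flow, and different stretches occupy disjoint ranges of indices.

Consider a stretch of flow $f$ whose packets have total length $x$ and whose arrivals span time $\delta$. Its last packet is not charged and has length at least $\sigma^f/b$. By (1), the stretch contributes at most
$$\frac{x-\sigma^f/b}{r^f}=\Big(1-\frac1b\Big)\frac{x}{r^f}+\frac{x-\sigma^f}{br^f}\le\Big(1-\frac1b\Big)\frac{x}{r^f}+\frac{\delta}{bs}.$$
The spans of all stretches sum to at most $T$. The lengths of the stretches of $f$ sum to at most $\sigma^f+\rho^fT$. Therefore
$$d^j-a^{j_0}\le\Big(1-\frac1b\Big)\sum_f\frac{\sigma^f}{r^f}+\frac{(b-1)m+1}{bs}\,T.$$
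The coefficient of $T$ is at most one, so subtracting $T$ proves the lemma. ∎

## D Proof of Theorem 3

Flow $f$ sends its bursts at the odd multiples of $P^f/2$, where $P^1<\dots<P^n$ are powers of two chosen below. No two bursts coincide. Put $\sigma^f=b$, $\rho^f=b/P^f$ and $r^f=\rho^f/u^f$. Both output constraints in the theorem imply the following two facts, and we use nothing else about them:

- The departure times of each flow are nondecreasing.
- The first and last packets of a burst of $f$ depart at least $\hat u^fP^f$ apart.

Let $\gamma=2\max_f\hat u^f$. By (5), we can fix $\alpha^f\in(0,\hat u^f)$ with $\sum_f\alpha^f>k+(k-1)\gamma$. For a set $S$ of flows and $1\le m\le k$, write
$$\alpha(S)=\sum_{f\in S}\alpha^f,\qquad\eta(S,m)=\alpha(S)-(m-1)\gamma.$$

### D.1 Runs

A *run of type $(S,m)$ and length $w$* is an $m$-queue schedule of the packets of $S$ that arrive in an open window of length $w$ in $[0,\infty)$, together with *queue marks* $x_1,\dots,x_m$. These are real numbers, specified at the start, after each packet, and at the end. They never decrease, and $x_i=d^j$ just after $p^j$ joins queue $i$. The *advance* $X$ of the run is the total increase of $\sum_ix_i$.

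A run can be restricted to a subwindow, a subset of the flows, and any set of queues that receives all the remaining packets. The result is again a run.

We will choose the periods so that every $S\subseteq\{1,\dots,n\}$ has the following property.

> **H($S$):** For $1\le m\le k$, runs of type $(S,m)$ and length $w$ satisfy $X\ge\eta(S,m)w-o(w)$, uniformly as $w\to\infty$.

This implies the theorem. Given a $k$-queue schedule, let $x_i$ be the latest departure time assigned to queue $i$ so far, initially $0$. Let $D(w)$ be the largest delay of a packet arriving in $(0,w)$. The advance in this window is at most $k(w+D(w))$. Since $\eta(\{1,\dots,n\},k)>k$, we get $D(w)=\Omega(w)$.

We also use *flow marks* $z^f$, $f\in S$. They never decrease, lie in $[\min_ix_i,\max_ix_i]$, and satisfy $z^f=d^j$ just after each packet $p^j$ of $f$. Every run can be given flow marks: take the maximum of $\min_ix_i$ and the departure times of the packets of $f$ seen so far.

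### D.2 Two potentials

Fix $(S,m)$, and write $\eta=\eta(S,m)$ and $\bar v=\eta/m$. Put $c_1=\bar v$ and $c_i=\bar v+\gamma$ for $i\ge2$, so that $\sum_ic_i=\alpha(S)$. For marks $(x,z)$ and a real level $y$, define
$$Z(y)=\sum_{f:\,z^f>y}\alpha^f-\sum_{i:\,x_i>y}c_i.$$
Let $\Phi^+$ and $\Phi^-$ be the measures of the sets of $y\in[\min_ix_i,\max_ix_i)$ with $Z(y)>0$ and with $Z(y)\le0$, respectively. Both potentials are 1-Lipschitz in each mark. They are invariant under a common translation of the marks, and they scale linearly with the marks.

Suppose that all marks increase weakly, from $(x,z)$ to $(\tilde x,\tilde z)$, and put $X=\sum_i(\tilde x_i-x_i)$. Outside a set of levels of measure at most $X$, the set $\{i:x_i>y\}$ is unchanged. At such a level, $Z(y)$ does not decrease and membership in $[\min_ix_i,\max_ix_i)$ is unchanged. Hence

$$\tilde\Phi^+\ge\Phi^+-X,\qquad\tilde\Phi^-\le\Phi^-+X.\tag{8}$$

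If such a level lies in $[\min_ix_i,\max_i\tilde x_i)$, it lies in the range of the queue marks both before and after. It has either $Z\le0$ before or $Z>0$ after. Hence

$$\max_i\tilde x_i-\min_ix_i\le\Phi^-+X+\tilde\Phi^+.\tag{9}$$

**Lemma 4.** *Suppose that H($S'$) holds for all $S'\subseteq S$. Let $1\le m\le k$ and $\varepsilon>0$. Every sufficiently long run of type $(S,m)$, with any flow marks, satisfies*

$$X\ge(\eta-\varepsilon)w+\min\{\gamma w,\ \Phi^+_{\rm start}+\Phi^-_{\rm end}\}.\tag{10}$$

*Proof.* Suppose that a sequence of runs with $w\to\infty$ violates (10). Then $X<(\eta+\gamma-\varepsilon)w$ in each of them.

*Step 1: the marks lie in a range of size $O(w)$.* Suppose that, in infinitely many runs, the initial queue marks split into a lower and an upper group separated by more than $X$. The lower marks then never reach the initial upper marks. A flow that has used the upper group therefore never returns to the lower one.

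Cut the window at the at most $|S|$ times when a flow first uses the upper group. In each open piece, every flow uses only one group. Applying H to both groups in each piece gives
$$X\ge(\alpha(S)-(m-2)\gamma)w-o(w)=(\eta+\gamma)w-o(w),$$
a contradiction. So we may assume that the initial marks have spread at most $(m-1)X=O(w)$.

*Step 2: a limit path.* Record $(t,x,z)$ at the start, after each packet, and at the end. Here $t$ is the endpoint of the window or the arrival time of the packet. Join these points by segments, translate so that $t$ and $\min_ix_i$ start at $0$, and divide by $w$.

The resulting paths are nondecreasing in every coordinate and lie in a common bounded set. Parametrize each by $\xi\in[0,1]$, in proportion to the increase of the sum of its coordinates. They are then uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a nondecreasing Lipschitz path $(t,x,z)(\xi)$ with $t(0)=0$ and $t(1)=1$. On this path, $e=\sum_ix_i-\eta t$ satisfies

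$$e(1)-e(0)\le-\varepsilon+\min\{\gamma,\ \Phi^+(0)+\Phi^-(1)\}.\tag{11}$$

Step 3 will show that, for almost every $\xi$,

$$(\Phi^+)'\ge-e',\qquad(\Phi^-)'\le e',\qquad\text{and}\quad e'\ge\gamma t'\ \text{ unless all $x_i$ are equal.}\tag{12}$$

If the $x_i$ are never all equal, integrating (12) gives $e(1)-e(0)\ge\gamma$. If they are all equal at $\xi_0$, both potentials vanish there. Then $e(\xi_0)-e(0)\ge\Phi^+(0)$ and $e(1)-e(\xi_0)\ge\Phi^-(1)$. Either case contradicts (11).

*Step 3: proof of (12).* At almost every $\xi\in(0,1)$, all coordinates and both potentials are differentiable, and equal marks have equal derivatives. The last assertion holds because a zero of a function at which its derivative is nonzero is isolated. Fix such a $\xi$. If $t'=0$, then $e'=\sum_ix_i'\ge0$, and (12) follows from (8). Assume from now on that $t'>0$.

Group the queues with equal marks at $\xi$ into *clusters* $G_1,\dots,G_q$, in increasing order of mark. Take $\delta>0$ so small that queue or flow marks that differ at $\xi$ remain different on $[\xi,\xi+\delta]$. By uniform convergence, the same pairs of marks differ on this interval in all late runs of the subsequence.

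In those runs, the interval corresponds to a time window whose length tends to infinity. So every flow of $S$ has packets in it. When a packet of $f$ joins queue $i$, the marks $z^f$ and $x_i$ agree, which forces $z^f(\xi)=x_i(\xi)$ on the limit path. Thus each flow has the mark of one cluster at $\xi$ and uses only that cluster in the window.

Let $S_h$ be the set of flows of $G_h$, and let $x'_{G_h}$ be the common derivative of its marks. Apply H($S_h$) to the restricted runs, pass to the limit, and let $\delta\to0$. This gives

$$|G_h|\,x'_{G_h}\ge\big(\alpha(S_h)-(|G_h|-1)\gamma\big)\,t'.\tag{13}$$

Define
$$v_h=x'_{G_h}-\bar vt',\qquad\zeta_h=\alpha(S_h)-\sum_{i\in G_h}c_i,\qquad e_h=|G_h|v_h-\zeta_ht'.$$
Then $\sum_h\zeta_h=0$ and $\sum_he_h=e'$. By (13), $e_h\ge0$ for the cluster that contains queue $1$, and $e_h\ge\gamma t'$ for every other cluster. This proves the last part of (12). It also gives

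$$\zeta_h\ge0\ \Rightarrow\ v_h\ge0,\qquad\qquad\zeta_h\le0\ \Rightarrow\ v_h\le e_h.\tag{14}$$

On the gap between $G_h$ and $G_{h+1}$, the function $Z$ has the value $Z_h=\sum_{h'>h}\zeta_{h'}$. With $Z_0=Z_q=0$, we have $\zeta_h=Z_{h-1}-Z_h$. To first order, each cluster moves rigidly together with its flows. Since the potentials are Lipschitz, $(\Phi^+)'$ is the sum of $v_{h+1}-v_h$ over the gaps with $Z_h>0$, and $(\Phi^-)'$ is the sum over the other gaps.

Consider a maximal block of consecutive gaps with $Z_h>0$, reaching from $G_{h_1}$ up to $G_{h_2}$. Then $\zeta_{h_1}<0<\zeta_{h_2}$. By (14), the block contributes $v_{h_2}-v_{h_1}\ge-e_{h_1}$. Summing over the blocks gives $(\Phi^+)'\ge-e'$.

For a maximal block with $Z_h\le0$, we have instead $\zeta_{h_1}\ge0\ge\zeta_{h_2}$. It contributes $v_{h_2}-v_{h_1}\le e_{h_2}$, and summing gives $(\Phi^-)'\le e'$. This proves (12) and the lemma. ∎

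### D.3 Choosing the periods

H($\emptyset$) holds because $\eta(\emptyset,m)\le0$. Suppose that $P^1,\dots,P^{g-1}$ have been chosen and that H($S$) holds for all $S\subseteq\{1,\dots,g-1\}$. Put $\varepsilon=\hat u^g-\alpha^g$. Choose a power of two $P^g$, larger than the earlier periods, such that (10) holds at length $w=P^g$ for all these $S$ and all $m\le k$. Put $A=\hat u^gP^g$.

Take a run of type $(S\cup\{g\},m)$ and length $w$. Give it flow marks for $S$, and use the potentials of $(S,m)$. The first and last packets of a burst of $g$ depart at least $A$ apart. By (9), the advance during the burst is therefore at least
$$A-\min\{A,\Phi^-_{\rm before}\}-\min\{A,\Phi^+_{\rm after}\}.$$
Between two consecutive bursts of $g$ lies a run of type $(S,m)$ and length $P^g$. Since $\gamma P^g\ge2A$, inequality (10) bounds its advance from below by
$$(\eta(S,m)-\varepsilon)P^g+\min\{A,\Phi^+_{\rm start}\}+\min\{A,\Phi^-_{\rm end}\}.$$
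When these bounds are added, all potential terms cancel except the first and the last, each of which is at most $A$. The window contains $w/P^g+O(1)$ bursts of $g$, so
$$X\ge(\eta(S,m)-\varepsilon+\hat u^g)w-O(1)=\eta(S\cup\{g\},m)\,w-O(1).$$
This is H($S\cup\{g\}$), which completes the induction and the proof of Theorem 3. ∎

## E Proof of Lemma 2

Put $\theta_c=s^c\min_f\tau^f$, and place flow $f$ in class $c$ if $\theta_{c-1}\le\tau^f<\theta_c$. There are at most $1+\lfloor\log_s\Lambda\rfloor$ classes, and each gets $2b$ queues. Fix a class and write $\theta=\theta_c$, so that $\tau^f<\theta\le s\tau^f$ for its flows.

Let $d^{f,i}$ be the smallest multiple of $\theta$ that is at least $a^{f,i}$ and satisfies (LRQ). Put the packet in queue $(d^{f,i}/\theta)\bmod2b$.

Let $\nu=\max\{\theta/l^{f,min},2/r^f\}$. Since $s\ge2$, we have $\nu\le s/r^f\le1/\rho^f$. For $l\ge l^{f,min}$, rounding $l/r^f$ up to a multiple of $\theta$ gives at most $\max\{\theta,2l/r^f\}\le\nu l$. Unrolling the definition of $d^{f,i}$ and using (1), we find an $i_0\le i$ with
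$$d^{f,i}<a^{f,i_0}+\theta+\nu\sum_{h=i_0}^{i-1}l^{f,h}\le a^{f,i}+\theta+\nu(\sigma^f-l^{f,min}).$$
Since $\theta\le\nu l^{f,min}$, the delay is less than $\nu\sigma^f\le\sigma^f/\rho^f$. Since $\nu l^{f,min}\le2\theta$, it is also less than $2b\theta$.

Finally, suppose that $j<j'$ use the same queue and $d^j>d^{j'}$. Then $d^j\ge d^{j'}+2b\theta\ge a^j+2b\theta$, which is impossible. So (FIFO) holds. ∎

## F Proof of Lemma 3

Suppose that all delays are at most $D$. Let $H$ be a multiple of $m2^{L-1}$, and consider the packets arriving in $[0,H]$. They all depart by $H'=H+D$. The flows of level $\ell$ have time scale
$$\tau_\ell=\frac{m2^\ell}{bs}=\frac{U2^\ell}{bL}.$$

**Ordering the queues.** We keep the departure times and reassign the queues by the classical greedy rule for parallel queues (cf. [14]). Let $x_i^j$ be the latest departure time in queue $i$ after $j$ packets, initially $0$. Put $p^j$ in the queue of largest index $i$ with $x_i^{j-1}\le d^j$. This keeps $x_1^j\le\dots\le x_k^j$.

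Such a queue always exists. Otherwise the last packet of queue $1$ departs after $p^j$. When that packet was placed, the last packet of queue $2$ had a still later departure time, and so on. This gives $k+1$ packets whose departure order strictly reverses their arrival order. No two of them could have shared a queue in the original schedule, a contradiction.

Under this rule, the queue indices of the packets of a burst are nondecreasing.

**Three kinds of pairs.** A *pair* consists of consecutive packets $p^{j-1},p^j$ of one burst. Give it weight $\tau_\ell$, where $\ell$ is the level of the burst. The total weight is $(1-1/b)UH\ge UH/2$.

Call a pair *wide* if $d^j-d^{j-1}>4s\tau_\ell$. The departure differences of one flow sum to at most $H'$. So the wide pairs have total weight at most $LmH'/(4s)=UH'/4$.

A pair placed in a single queue raises that queue's $x_i$ by at least its weight. These pairs have total weight at most $kH'$.

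Every remaining pair uses two queues $i_1<i_2$. The gaps $g_i^j=x_{i+1}^j-x_i^j$ with $i_1\le i<i_2$ sum to $d^j-d^{j-1}\in[\tau_\ell,4s\tau_\ell]$. Each of them is therefore at most $4s\tau_\ell$, and
$$\sum_{i=i_1}^{i_2-1}\min\{g_i^j,\tau_\ell\}\ge\tau_\ell.$$
For each $i$ in this range, put $j$ in a set $J_i$. Each $J_i$ contains at most one index from each burst. Writing $\ell(j)$ for the level of $p^j$, we will show that

$$\sum_{j\in J_i}\min\{g_i^j,\tau_{\ell(j)}\}\le H'+\frac{2\lambda U}{bL}H\qquad(1\le i<k).\tag{15}$$

Given (15), add the weights of the three kinds, divide by $H$, and let $H\to\infty$:
$$\frac U4\le k+(k-1)\Big(1+\frac{2\lambda U}{bL}\Big)\le4k\max\Big\{1,\frac{\lambda U}{bL}\Big\}.$$
This is the lemma.

**Proof of (15).** Fix $i$ and write $g^j=g_i^j$ and $J=J_i$. For $j\in J$, consider the indices $j'$ whose arrival time is in the interior of the cell of $j$'s burst. Let $\mu_j^-$ and $\mu_j^+$ be the minima of $g^{j'}$ over those with $j'\le j$ and with $j'\ge j$, respectively. Put $\mu_j=\max\{\mu_j^-,\mu_j^+\}\le g^j$. Then

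$$\min\{g^j,\tau_{\ell(j)}\}\le(g^j-\mu_j)+\min\{\mu_j^-,\tau_{\ell(j)}\}+\min\{\mu_j^+,\tau_{\ell(j)}\}.\tag{16}$$

*The part of the gap created within the cell.* For $y\ge0$, an *excursion above $y$* is a maximal interval of indices on which $g>y$. If $\mu_j\le y<g^j$, the excursion containing $j$ lies in the interior of the cell of $j$.

Two distinct bursts cannot each lie in the interior of the other's cell. Indeed, the interior of a cell contains no other burst of the same or a higher level. So, for fixed $y$, different $j\in J$ with $\mu_j\le y<g^j$ lie in different excursions.

Since $g^0=0$, every excursion begins with an upcrossing of $y$. Integrating over $y$ shows that $\sum_{j\in J}(g^j-\mu_j)$ is at most the sum of the positive increments of $g$. This is at most the total increase of $x_{i+1}$, hence at most $H'$.

*The part of the gap that persists.* Spread the last two terms of (16) uniformly over the left and right halves of the cell of $j$, respectively. A half-cell of level $\ell$ with minimum $\mu$ receives density
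$$\frac{\min\{\mu,\tau_\ell\}}{2^{\ell-1}}=\frac{2U}{bL}\min\Big\{\frac\mu{\tau_\ell},1\Big\}.$$

Fix a time that is not a multiple of $1/2$. It lies in at most one of these half-cells per level. Suppose it lies in at least one. Let $\ell_0$ be the lowest level that occurs, and let $j_0\in J$ be the corresponding index.

The burst of $j_0$ lies in the interior of each of the other half-cells that contain the fixed time. So the minimum for such a half-cell of level $\ell>\ell_0$ is at most
$$g^{j_0}\le4s\tau_{\ell_0}=4s\,2^{\ell_0-\ell}\tau_\ell.$$
There are at most $L$ levels, and
$$\sum_{h\ge0}\min\{4s2^{-h},1\}\le\log_2(4s)+2=4+\log_2s.$$
The total density is therefore at most $2\lambda U/(bL)$. Integrating over $[0,H]$ and adding the first part proves (15). ∎

## G Proof of Theorem 4

Under (4), every load is at most $1/s$ and $U\le n/s$. The upper bound follows from Theorem 1 and Lemma 2.

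For the lower bound, take $L=\min\{n,1+\lfloor\log_2\Lambda\rfloor\}$ and $m=\lfloor n/L\rfloor$. The input $I(L,m)$ has at most $n$ flows, satisfies (4), and has $U\ge n/(2s)$.

If $L=n$, then
$$\frac{bL}\lambda\ge\frac{2n}{4+\log_2s}\ge\frac n{2s}.$$
Otherwise $L>\log_2\Lambda$. Since $\lambda\le L$ and $\lambda\le5\log_2s$ for $s\ge2$,
$$\frac L\lambda\ge\max\Big\{1,\frac{\log_s\Lambda}5\Big\}\ge\frac{1+\log_s\Lambda}6.$$
In both cases, Lemma 3 gives $K(n,b,s,\Lambda)\ge\frac1{96}\min\{n/s,\ b(1+\log_s\Lambda)\}$. ∎
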